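# Regularized Online DR-Submodular Optimization with an Optimal Pair of Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online maximization of a sum of DR-submodular rewards plus a regularizer of the average action, under a hard budget $\rho T$ with adversarial convex costs. For concave regularizers, Zuo, Wang and Tang obtained $O(\sqrt T)$ regret with ratio $\rho(1-1/e)$ on the rewards and ratio $\rho$ on the regularizer. We keep this regret rate and raise the two ratios to $1-e^{-\rho}$ and $\kappa$, where $\kappa=3/4$ for $\rho\le 1/2$ and $\kappa=1-\rho+\rho^2$ for $\rho\ge 1/2$. The second ratio therefore stays constant however small $\rho$ is. The pair is optimal among algorithms that make polynomially many queries: none has a larger first ratio, and none with this first ratio has a larger second one. For DR-submodular regularizers we obtain a regularizer ratio of at least $7/15$ for every $\rho$, even with adversarial rewards.

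## 1 INTRODUCTION

An advertiser who splits a budget among channels cares about the clicks collected in each round, and also about properties of the whole campaign, such as balance or reach. Zuo et al. [2023] model this by adding a regularizer of the average action to a sequence of DR-submodular rewards. They measure performance by $(\alpha,\beta)$-regret, which discounts the rewards of the best fixed action by $\alpha$ and its regularizer value by $\beta$.

With budget $\rho T$, their ratios are $(\rho(1-1/e),\rho)$ for concave regularizers and $(\rho e^{-\rho},\rho e^{-\rho})$ for DR-submodular regularizers with i.i.d. rewards. All of these vanish with $\rho$. Such a loss is unavoidable for adversarial rewards, since the valuable rounds may be exactly the expensive ones. The regularizer, however, can be earned in any round, and a feasible action cannot be expensive in all of them. We exploit this by learning a *policy* that maps the current price of the resource to an action.

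Our contributions are as follows.

- For concave regularizers, a deterministic algorithm has $(1-e^{-\rho},\kappa)$-regret $O(\sqrt T)$, with $\kappa\ge 3/4$ (Theorem 1). Both ratios are strictly larger than the earlier ones for every $\rho<1$.
- For DR-submodular regularizers, we obtain ratios $(1-e^{-\rho},\beta_\rho)$ for adversarial rewards and $(\kappa(1-1/e),\beta_\rho)$ for i.i.d. rewards, with $\beta_\rho\ge 7/15$ and regret $O(\sqrt{T\log T})$ (Theorem 2).
- We prove that neither ratio in Theorem 1 can be raised while the other is kept, unless superpolynomially many queries are made (Theorem 3).

Complete proofs are in the appendix.

## 2 RELATED WORK

**Online submodular maximization.** Without a budget, $(1-1/e)$-regret $O(\sqrt T)$ is attained by Chen et al. [2018] and by Zhang et al. [2022]. The latter use a continuous form of the non-oblivious function of Filmus and Ward [2014]. Our Lemma 1 is their construction for weakly DR-submodular functions, with $\rho$ in the role of the weakness parameter. With adversarial budgets, Sadeghi and Fazel [2020] allow violations and require the comparator to be feasible on every window of a given length. Sarkar et al. [2025] allow the budget to be exceeded by a logarithmic factor. We allow no violation.

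**Online learning with knapsacks.** The factor $\rho$ in Zuo et al. [2023] comes from the primal-dual method of Castiglioni et al. [2022], on which we also build. Fikioris and Tardos [2023] improve on $\rho$ when both rewards and costs are approximately stationary, or when rewards are and the costs have small total variation. Their comparator may stop early, so it differs from ours. The idea of scaling a comparator down in its expensive rounds appears in their work and in Gaitonde et al. [2023]. We scale by the learner's own price, which removes any need to bound the variation of the costs. Stradi et al. [2025] and Braverman et al. [2025, 2026] obtain sublinear regret against comparators that stay near a spending plan, whereas ours may spend at any time. For finite games, Mannor et al. [2009] use calibrated forecasts to attain the convex hull of the reward in hindsight. Our $\kappa$ is a convexified quantity in the same spirit.

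**Regularized optimization.** Concave functions of an average outcome are treated by Agrawal and Devanur [2014] for stochastic inputs, and by Balseiro et al. [2021] when each request is seen before acting. For the problem studied here, we know of no earlier improvement on the ratios of Zuo et al. [2023].

## 3 PRELIMINARIES

Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $\Pi$ is Euclidean projection, and $z^+=\max\{z,0\}$. For a convex or concave function, $\nabla$ denotes a subgradient or supergradient.

Let $\mathcal X\subseteq\mathbb R^n_+$ be a box containing $\mathbf 0$. A continuously differentiable $f:\mathcal X\to\mathbb R$ is *monotone DR-submodular* if $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)\ge\mathbf 0$ whenever $\mathbf x\le\mathbf y$. Such an $f$ is concave along nonnegative directions, so $f(\mathbf y)\le f(\mathbf x\vee\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf x\vee\mathbf y-\mathbf x\rangle$. Since $\mathbf x\vee\mathbf y-\mathbf x\le\mathbf y$,

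$$\langle\nabla f(\mathbf x),\mathbf y\rangle\ge\big(f(\mathbf y)-f(\mathbf x)\big)^+\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal X.\tag{1}$$

## 4 PROBLEM FORMULATION

Fix $\rho\in(0,1]$, a horizon $T\ge4$, a set $\mathcal P\subseteq\mathcal X$ and a regularizer $r$. In round $t$ the learner plays $\mathbf x_t\in\mathcal P$ and then observes a reward function $f_t$ and a cost function $c_t$. Write $\bar{\mathbf x}_t=\frac1T\sum_{i\le t}\mathbf x_i$. The learner maximizes

$$\mathrm{ALG}=\sum_{t=1}^Tf_t(\mathbf x_t)+T\,r(\bar{\mathbf x}_T)\qquad\text{subject to}\qquad\sum_{t=1}^Tc_t(\mathbf x_t)\le\rho T.$$

A fixed action $\mathbf x^*\in\mathcal P$ is *feasible* if $\sum_tc_t(\mathbf x^*)\le\rho T$. Following Zuo et al. [2023], the $(\alpha,\beta)$-regret is

$$\alpha\sum_{t=1}^Tf_t(\mathbf x^*)+\beta\,T\,r(\mathbf x^*)-\mathrm{ALG},$$

where $\mathbf x^*$ is the feasible fixed action with the largest objective. Our guarantees hold for all feasible $\mathbf x^*$ at once.

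**Assumption 1.**

1. $\mathcal P$ is compact and convex, contains $\mathbf 0$, and satisfies $\|\mathbf x\|\le D$ for all $\mathbf x\in\mathcal P$.
2. Each $f_t$ is monotone DR-submodular, and each $c_t:\mathcal P\to[0,1]$ is convex.
3. $f_t(\mathbf 0)=c_t(\mathbf 0)=r(\mathbf 0)=0$, and $\nabla f_t,\nabla c_t,\nabla r$ have norm at most $G$.

Together with concavity of $r$, these are the hypotheses of Theorem 1 of Zuo et al. [2023], with the usual bounds for gradient methods made explicit. Throughout, let

$$\delta=\max_{0\le z\le1-\rho}z(1-z),\qquad\kappa=1-\delta=\begin{cases}3/4,&\rho\le1/2,\\1-\rho+\rho^2,&\rho\ge1/2.\end{cases}$$

## 5 MAIN RESULTS

One algorithm serves both kinds of regularizer. It receives an affine surrogate $\ell_t$ of the objective after each round, and only the surrogate and the parameters differ between the two cases.

### 5.1 CONCAVE REGULARIZER

**Example (max-min fairness).** Let $r(\mathbf x)=\min_ix_i$ and $\rho=0.05$. The earlier guarantee is $3.2\%$ of the comparator's reward plus $5\%$ of its fairness value. Theorem 1 guarantees $4.9\%$ of the reward plus $75\%$ of the fairness value.

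We first linearize the rewards. For $\theta\in(0,1]$ and $\mathbf x\in\mathcal P$, define

$$\ell^\theta_{f,\mathbf x}(\mathbf y)=f(\mathbf x)+\langle\mathbf g,\mathbf y-\mathbf x\rangle,\qquad\mathbf g=\int_0^1e^{\theta(z-1)}\nabla f(z\mathbf x)\,dz.$$

**Lemma 1.** *Let $f$ be monotone DR-submodular with $f(\mathbf 0)=0$. Then $\ell^\theta_{f,\mathbf x}$ is nondecreasing, $\ell^\theta_{f,\mathbf x}(\mathbf 0)\ge0$, and $\ell^\theta_{f,\mathbf x}(\theta\mathbf y)\ge(1-e^{-\theta})f(\mathbf y)$ for all $\mathbf y\in\mathcal P$.*

The algorithm keeps a normalized price $\mu_t\in[0,1]$ and a policy $\pi_t:[0,1]\to\mathbb R^n$. It learns the policy by gradient ascent in a reproducing kernel Hilbert space, as in Kivinen et al. [2004]. Fix a continuously differentiable $h$ on $[0,1]$ with $h(0)=0$ and $h'>0$. Let $\mathcal H$ consist of the absolutely continuous policies for which

$$\|\pi\|_{\mathcal H}^2=\|\pi(0)\|^2+\int_0^1\frac{\|\pi'(\mu)\|^2}{h'(\mu)}\,d\mu$$

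is finite. Put $k(\mu,\nu)=1+h(\min\{\mu,\nu\})$ and $\bar k=1+h(1)$. Direct integration gives

$$\langle\pi,k(\cdot,\nu)\mathbf a\rangle_{\mathcal H}=\langle\pi(\nu),\mathbf a\rangle\qquad(\mathbf a\in\mathbb R^n).\tag{2}$$

---

**Algorithm 1** Price-Dependent Gradient Ascent

**Input:** price scale $M\ge0$, radius $C$, function $h$.

**Initialization:** $\pi_1=0$, $\mu_1=1$, $\Gamma=2G(1+M/\rho)$, $\eta=C/(\Gamma\sqrt{\bar kT})$.

For $t=1,\dots,T$:

1. Set $\mathcal P_t=\mathcal P$ if $\mu_t\le1/2$, and $\mathcal P_t=\rho\mathcal P$ otherwise.
2. Set $\mathbf z_t=\pi_t(\mu_t)$ and play $\mathbf x_t=\Pi_{\mathcal P_t}(\mathbf z_t)$.
3. Observe $f_t,c_t$ and form an affine surrogate $\ell_t$ with $\|\nabla\ell_t\|\le2G$.
4. Set $p_t=2M\mu_t$, $\ \mathcal L_t(\mathbf y)=\ell_t(\mathbf y)+p_t\big(1-c_t(\mathbf y)/\rho\big)$ and $\mathbf d_t=\nabla\ell_t-(p_t/\rho)\nabla c_t(\mathbf x_t)$.
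5. Primal update: $\pi_{t+1}=\pi_t+k(\cdot,\mu_t)\Big(\dfrac{\mathbf x_t-\mathbf z_t}{k(\mu_t,\mu_t)}+\eta\mathbf d_t\Big)$.
6. Dual update: $\mu_{t+1}=\big(\mu_t+(c_t(\mathbf x_t)-\rho)/\sqrt T\big)^+$.

---

Call a policy *admissible* if its values lie in $\mathcal P$, and lie in $\rho\mathcal P$ when $\mu>1/2$.

**Lemma 2.** *Algorithm 1 satisfies $\sum_{i\le t}c_i(\mathbf x_i)\le\rho t$ for every $t$. For every admissible $\pi$ with $\|\pi\|_{\mathcal H}\le C$,*

$$\sum_t\ell_t(\mathbf x_t)\ge\sum_t\mathcal L_t(\pi(\mu_t))-\mathcal E,\qquad\mathcal E=C\,\Gamma\sqrt{\bar kT}+2M\sqrt T/\rho.$$

We will compare with policies that play $\mathbf x^*$ when the resource is free and shrink it linearly as the price rises:

$$\pi_A(\mu)=\max\{\rho,\,1-2M\mu/A\}\,\mathbf x^*,\qquad0<A\le M.$$

These policies are admissible. The next lemma shows that the price term of $\mathcal L_t$ repays most of what is lost by shrinking. For $a\in\mathbb R_+^T$ and $A\ge0$, define

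$$\Psi(a,A)=\sum_{t=1}^T\big[\rho a_t+(1-\rho)\min\{a_t,A\}\big]-\delta AT.$$

If every $a_t$ equals $A$, then $\Psi(a,A)=\kappa AT$.

**Lemma 3.** *Let $\mathbf x^*$ be feasible, let $0<A\le M$, and let $s_t=\max\{\rho,1-p_t/A\}$, so that $\pi_A(\mu_t)=s_t\mathbf x^*$. For every $a\in\mathbb R_+^T$,*

$$\sum_t\Big[s_ta_t+p_t\big(1-c_t(s_t\mathbf x^*)/\rho\big)\Big]\ge\Psi(a,A).$$

**Theorem 1.** *Let Assumption 1 hold and let $r$ be concave. Run Algorithm 1 with $M=\max_{\mathcal P}r$, $C=D\sqrt{5/\rho}$, $h(\mu)=\mu$ and*

$$\ell_t(\mathbf y)=\ell^\rho_{f_t,\mathbf x_t}(\mathbf y)+r(\mathbf x_t)+\langle\nabla r(\mathbf x_t),\mathbf y-\mathbf x_t\rangle.$$

*The budget is never exceeded, and for every input sequence and every feasible $\mathbf x^*$,*

$$\mathrm{ALG}\ge(1-e^{-\rho})\sum_tf_t(\mathbf x^*)+T\max\{\kappa\,r(\mathbf x^*),\,\rho\,r(\mathbf x^*)\}-\mathcal E,$$

*where $\mathcal E=\big(2GD(1+M/\rho)\sqrt{10/\rho}+2M/\rho\big)\sqrt T$. In particular, the $(1-e^{-\rho},\kappa)$-regret is $O(\sqrt T)$.*

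The second term of the maximum matters only if $r(\mathbf x^*)<0$. It shows that the earlier guarantee is implied in that case too. The proof applies Lemma 2 to $\pi_A$ with $A=r(\mathbf x^*)$. When $r(\mathbf x^*)$ is small this policy is too steep, and we use one that mixes in a maximizer of $r$ instead.

Each round needs one projection. Evaluating $\pi_t$ requires only prefix sums over the sorted past prices, which a balanced tree maintains in $O(n\log T)$ time per round. The integral $\mathbf g$ can be approximated by freezing $\nabla f(z\mathbf x)$ at the right end of each of $\lceil\sqrt T\rceil$ equal intervals. The gradient decreases along the ray, so the error lies between $\mathbf 0$ and $\nabla f(\mathbf 0)/\sqrt T$. This adds at most $2GD\sqrt T$ to the regret, so polynomially many queries suffice.

### 5.2 DR-SUBMODULAR REGULARIZER

Jensen's inequality is not available for a DR-submodular regularizer, such as the reach of a campaign. However, the points $\bar{\mathbf x}_t$ increase with $t$ whatever actions are played. We can therefore analyze them as a continuous greedy path [Calinescu et al., 2011].

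The usual exponential weights must be slowed down, because the comparator may have concentrated its costs in the most recent rounds. Let $b=1/(4(1-\rho))$ for $\rho\le1/2$ and $b=\rho$ otherwise, so that $(1-\rho)b=\delta$. Set $W(\tau)=0$ for $\tau<0$, and

$$W(\tau)=\sum_{0\le j\le\tau/b}\frac{\big((1-\rho)(\tau-jb)\big)^j}{j!}\,e^{\rho(\tau-jb)}\quad(\tau\ge0),\qquad w_t=\frac{W(t/T)}{W(1)},\qquad\beta_\rho=1-\frac1{W(1)}.$$

**Proposition 1.** *We have $\beta_\rho\ge\max\{7/15,\,1-e^{-\rho}\}$. Moreover, let $v\ge0$, let $0=u_0\le u_1\le\dots\le u_T$, and let $a_t=w_t(v-u_t)^+$. Then some $A\in[0,v]$ satisfies*

$$\Psi(a,A)+T\sum_t(1-w_t)(u_t-u_{t-1})\ge(\beta_\rho T-1)\,v.$$

**Theorem 2.** *Let Assumption 1 hold and let $r$ be monotone DR-submodular. Run Algorithm 1 with $M=2GD$, $C=2D$, $h(\mu)=\ln(1+\mu\sqrt T)$ and*

$$\ell_t(\mathbf y)=\ell^\theta_{f_t,\mathbf x_t}(\mathbf y)+w_t\langle\nabla r(\bar{\mathbf x}_t),\mathbf y\rangle.$$

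*The budget is never exceeded, and the following hold for any feasible $\mathbf x^*$ chosen in hindsight.*

*(a) With $\theta=\rho$, on every input sequence,*

$$\mathrm{ALG}\ge(1-e^{-\rho})\sum_tf_t(\mathbf x^*)+\beta_\rho T\,r(\mathbf x^*)-O(\sqrt{T\log T}).$$

*(b) Suppose the $f_t$ are i.i.d. with mean $f$, and each is independent of the earlier rounds. With $\theta=1$,*

$$\mathbb E\big[\kappa(1-1/e)\,Tf(\mathbf x^*)+\beta_\rho T\,r(\mathbf x^*)-\mathrm{ALG}\big]\le O(\sqrt{T\log T}).$$

*In (b), the $f_t$ must be continuously differentiable, but only their mean needs to be monotone DR-submodular.*

Both ratios in (b) are at least $7/15$ for every $\rho$, whereas the earlier ratio $\rho e^{-\rho}$ never exceeds $1/e$. At $\rho=1$, part (a) gives $(1-1/e,1-1/e)$ against adversarial rewards. Compared with Theorem 2 of Zuo et al. [2023], we need neither smoothness nor a down-closed domain. On the other hand, we use projections, pay a factor $\sqrt{\log T}$, and assume convex costs, which they list only for the concave case.

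### 5.3 OPTIMALITY OF THE RATIOS

A *$Q$-query algorithm* is a possibly randomized algorithm that never exceeds the budget and makes at most $Q$ oracle calls in total. A call returns the value and gradient, at any point of $\mathcal X$, of a reward function already revealed or of the regularizer. Past costs and linear regularizers are given to the algorithm in full.

**Theorem 3.** *Fix $\rho\in(0,1]$ and $\alpha,\beta\ge0$ satisfying one of the following:*

- *(i) $\alpha>1-e^{-\rho}$;*
- *(ii) $\alpha\ge1-e^{-\rho}$ and $\beta>\kappa$;*
- *(iii) $\alpha\ge1-e^{-\rho}$ and $\beta>1-e^{-\kappa}$.*

*There are constants $\gamma,G,D>0$ such that, for all large $T$ and all $Q$, every $Q$-query algorithm has expected $(\alpha,\beta)$-regret at least $\gamma T$ on some instance fixed in advance. The instance satisfies Assumption 1 and has dimension $O(\log(Q+T))$. Its regularizer is linear in (i) and (ii), and monotone DR-submodular in (iii).*

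The reason is that an algorithm with the best reward ratio must always keep about $\rho$ units of budget for each remaining round. It therefore cannot follow a comparator that spends early. The proof combines phases of escalating reward [Balseiro and Gur, 2019, Immorlica et al., 2022, Fikioris and Tardos, 2023] with a hidden optimum in the style of Nemhauser and Wolsey [1978] and Vondrák [2013].

## 6 CONCLUSION

For concave regularizers, the best reward ratio with polynomially many queries is $1-e^{-\rho}$, and the best regularizer ratio compatible with it is $\kappa\ge3/4$. Both are attained together with $O(\sqrt T)$ regret. For DR-submodular regularizers, the corresponding regularizer ratio lies between $\beta_\rho$ and $1-e^{-\kappa}$. These bounds agree at $\rho=1$ and lie in $[0.466,0.528]$ for $\rho\le1/2$. We leave open this gap, the trade-off for smaller $\alpha$, and the case of several resources.

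## A PROOFS FOR SECTION 5.1

### A.1 PROOF OF LEMMA 1

The function is nondecreasing because $\mathbf g\ge\mathbf 0$. Let $I=\theta\int_0^1e^{\theta(z-1)}f(z\mathbf x)\,dz\ge0$. Integration by parts gives $\langle\mathbf g,\mathbf x\rangle=f(\mathbf x)-I$, so $\ell^\theta_{f,\mathbf x}(\mathbf 0)=I$. By (1),

$$\langle\mathbf g,\theta\mathbf y\rangle\ge\theta\int_0^1e^{\theta(z-1)}\big(f(\mathbf y)-f(z\mathbf x)\big)\,dz=(1-e^{-\theta})f(\mathbf y)-I.$$

Adding $I$ to both sides finishes the proof. ∎

### A.2 PROOF OF LEMMA 2

*Budget.* Convexity and $c_t(\mathbf 0)=0$ give $c_t\le\rho$ on $\rho\mathcal P$. Hence $\mu_t$ does not increase when it exceeds $1/2$. Otherwise it increases by at most $1/\sqrt T\le1/2$. So $\mu_t\in[0,1]$ throughout, and

$$\sum_{i\le t}\big(c_i(\mathbf x_i)-\rho\big)\le\sqrt T\,(\mu_{t+1}-\mu_1)\le0.$$

It also follows that $\|\mathbf d_t\|\le\Gamma$.

*Dual step.* We have $\mu_{t+1}^2\le\mu_t^2-2\mu_t(\rho-c_t(\mathbf x_t))/\sqrt T+1/T$. Summing gives $\sum_t\mu_t(\rho-c_t(\mathbf x_t))\le\sqrt T$. Therefore

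$$\sum_t\ell_t(\mathbf x_t)\ge\sum_t\mathcal L_t(\mathbf x_t)-2M\sqrt T/\rho.\tag{3}$$

*Primal step.* Write $k_t=k(\mu_t,\mu_t)\le\bar k$ and $\tilde\pi_t=\pi_t+k(\cdot,\mu_t)(\mathbf x_t-\mathbf z_t)/k_t$, so that $\tilde\pi_t(\mu_t)=\mathbf x_t$. By (2),

$$\|\pi_t-\pi\|_{\mathcal H}^2-\|\tilde\pi_t-\pi\|_{\mathcal H}^2=\frac{\|\mathbf z_t-\mathbf x_t\|^2+2\langle\mathbf z_t-\mathbf x_t,\mathbf x_t-\pi(\mu_t)\rangle}{k_t}\ge0.$$

The inequality holds because $\mathbf x_t$ is the projection of $\mathbf z_t$ onto $\mathcal P_t$, which contains $\pi(\mu_t)$. Since $\pi_{t+1}=\tilde\pi_t+\eta k(\cdot,\mu_t)\mathbf d_t$, a second use of (2) gives

$$\|\pi_{t+1}-\pi\|_{\mathcal H}^2\le\|\pi_t-\pi\|_{\mathcal H}^2-2\eta\langle\mathbf d_t,\pi(\mu_t)-\mathbf x_t\rangle+\eta^2\bar k\,\Gamma^2.$$

The vector $\mathbf d_t$ is a supergradient of the concave function $\mathcal L_t$ at $\mathbf x_t$. Summing over $t$,

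$$\sum_t\big[\mathcal L_t(\pi(\mu_t))-\mathcal L_t(\mathbf x_t)\big]\le\frac{C^2}{2\eta}+\frac{\eta\bar k\,\Gamma^2T}2=C\,\Gamma\sqrt{\bar kT}.$$

Combining this with (3) proves the lemma. ∎

### A.3 PROOF OF LEMMA 3

Fix $t$ and put $c=c_t(\mathbf x^*)\in[0,1]$, so that $c_t(s\mathbf x^*)\le sc$ for $s\in[0,1]$. We claim that for every $p\ge0$, with $s=\max\{\rho,1-p/A\}$,

$$sa_t+p(1-sc/\rho)\ge\rho a_t+(1-\rho)\min\{a_t,A\}-\delta Ac/\rho.$$

For $p\ge(1-\rho)A$ the left side equals $\rho a_t+p(1-c)$, which is nondecreasing in $p$. So it suffices to treat $p\le(1-\rho)A$. There $p=(1-s)A$ with $1-s\in[0,1-\rho]$. Hence $ps\le\delta A$, and

$$sa_t+p=\rho a_t+(s-\rho)a_t+(1-s)A\ge\rho a_t+(1-\rho)\min\{a_t,A\}.$$

This proves the claim. Now sum over $t$ and use $\sum_tc_t(\mathbf x^*)\le\rho T$. ∎

### A.4 PROOF OF THEOREM 1

Put $\alpha=1-e^{-\rho}$ and $v=r(\mathbf x^*)\le M$. Jensen's inequality gives $\mathrm{ALG}\ge\sum_t\ell_t(\mathbf x_t)$. By Lemma 1 and the concavity of $r$,

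$$\ell_t(\mathbf y)\ge\alpha f_t(\mathbf x^*)+r(\mathbf y)\qquad\text{for all }\mathbf y\in\mathcal P\text{ with }\mathbf y\ge\rho\mathbf x^*.\tag{4}$$

By Lemma 2 with $\bar k=2$, it suffices to find an admissible $\pi$ with $\|\pi\|_{\mathcal H}^2\le5D^2/\rho$ and

$$\sum_t\mathcal L_t(\pi(\mu_t))\ge\alpha\sum_tf_t(\mathbf x^*)+T\max\{\kappa v,\rho v\}.\tag{5}$$

Since $\rho(1-\rho)\le\delta\le1-\rho$, we have $0\le\kappa-\rho\le(1-\rho)^2$.

*Case 1: $v>\rho M/2$.* Take $\pi=\pi_A$ with $A=v$. Its derivative has norm at most $2MD/v$ and vanishes outside $[0,v/(2M)]$. Thus $\|\pi\|_{\mathcal H}^2\le D^2(1+2M/v)\le5D^2/\rho$. Concavity and $r(\mathbf 0)=0$ give $r(s_t\mathbf x^*)\ge s_tv$. Then (5) follows from (4) and Lemma 3 with $a_t=A=v$.

*Case 2: $v\le\rho M/2$.* Let $\mathbf x^\circ$ maximize $r$ over $\mathcal P$, and take

$$\pi(\mu)=\rho\mathbf x^*+\sigma(\mu)\mathbf x^\circ,\qquad\sigma(\mu)=(1-\rho)(1-2\mu/\rho)^+.$$

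This is a convex combination of $\mathbf x^*$, $\mathbf x^\circ$ and $\mathbf 0$, and it equals $\rho\mathbf x^*$ for $\mu\ge\rho/2$. So $\pi$ is admissible, and $\|\pi\|_{\mathcal H}^2\le D^2(1+2/\rho)\le 5D^2/\rho$.

Fix $t$ and write $q=2\mu_t/\rho$, $\sigma=\sigma(\mu_t)$ and $c=c_t(\mathbf x^*)$. Then $p_t=\rho Mq$, $\ r(\pi(\mu_t))\ge\rho v+\sigma M$ and $c_t(\pi(\mu_t))\le\rho c+\sigma$. By (4),

$$\begin{aligned}\mathcal L_t(\pi(\mu_t))-\alpha f_t(\mathbf x^*)-\rho v&\ge M\big[(1-\rho)\big((1-q)^+\big)^2+\rho q(1-c)\big]\\&\ge M\rho(1-\rho)(1-c)\big[\big((1-q)^+\big)^2+q\big]\\&\ge\tfrac34M\rho(1-\rho)(1-c).\end{aligned}$$

By feasibility of $\mathbf x^*$, the last expression sums to at least $\frac34M\rho(1-\rho)^2T$. This is nonnegative, and it is at least $(\kappa-\rho)vT$ because $v\le\rho M/2$. So (5) holds. ∎

## B PROOFS FOR SECTION 5.2

### B.1 PROOF OF PROPOSITION 1

*The constant.* The term $j=0$ gives $W(1)\ge e^\rho$. It remains to show $W(1)\ge15/8$. For $\rho\ge1/2$, the terms $j=0,1$ give

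$$W(1)\ge e^\rho+(1-\rho)^2\ge2-\rho+\tfrac32\rho^2\ge\tfrac{15}8.$$

For $\rho\le1/2$ we have $b\le1/2$, $\ (1-\rho)(1-jb)=1-\rho-j/4$ and $(\frac34-\rho)(1-b)\ge\frac12-\rho$. The terms $j=0,1,2$ give

$$W(1)\ge\big(1+\rho+\tfrac12\rho^2\big)+\big(\tfrac34-\rho+\rho(\tfrac12-\rho)\big)+\tfrac12\big(\tfrac12-\rho\big)^2=\tfrac{15}8.$$

*The inequality.* Let $w=W/W(1)$. It is continuous and increasing on $[0,1]$, with $w(0)=1-\beta_\rho$ and $w(1)=1$. Termwise differentiation gives $w'(\tau)=\rho w(\tau)+(1-\rho)w(\tau-b)$ at all but finitely many points. Hence

$$w(\tau)-w(0)=\rho\int_0^\tau w+(1-\rho)\int_0^{(\tau-b)^+}w.\tag{6}$$

Fix $j\in\{1,\dots,T\}$. Put $\tau=j/T$, $\ a^j_t=w_t\mathbf 1[t<j]$ and $A_j=w(\tau-b)\in[0,1]$. Then

$$\int_0^\tau\min\{w,A_j\}=\int_0^{(\tau-b)^+}w+bA_j,$$

where both sides are zero if $\tau<b$. The function $\rho w+(1-\rho)\min\{w,A_j\}$ is nondecreasing and at most $1$ on $[0,1]$. So its values at the points $t/T$ with $1\le t<j$ sum to at least $T$ times its integral over $[0,\tau]$, minus $1$. Using $(1-\rho)b=\delta$ and (6), we obtain

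$$\Psi(a^j,A_j)\ge T\big(w_j-w(0)\big)-1.\tag{7}$$

Now let $\nu_j=(v-u_{j-1})^+-(v-u_j)^+$ for $j<T$, and $\nu_T=(v-u_{T-1})^+$. These numbers are nonnegative, they sum to $v$, and $a\ge\sum_j\nu_ja^j$. Also $(1-w_j)(u_j-u_{j-1})\ge(1-w_j)\nu_j$ for every $j$, where for $j=T$ we use $w_T=1$.

Take $A=\sum_j\nu_jA_j\in[0,v]$. The function $\Psi$ is nondecreasing in $a$. It is also concave and positively homogeneous in $(a,A)$, and hence superadditive. By (7), the left side of the claimed inequality is at least

$$\sum_j\nu_j\big[T(w_j-w(0))-1+T(1-w_j)\big]=(\beta_\rho T-1)v.\qquad∎$$

### B.2 PROOF OF THEOREM 2

Let $v=r(\mathbf x^*)\le GD$, $\ u_t=r(\bar{\mathbf x}_t)$ and $a_t=w_t(v-u_t)^+$. Let $A$ be given by Proposition 1, and put $U=T\sum_t(1-w_t)(u_t-u_{t-1})$.

The gradient of $r$ decreases along the segment from $\bar{\mathbf x}_{t-1}$ to $\bar{\mathbf x}_t$, so $\langle\nabla r(\bar{\mathbf x}_t),\mathbf x_t\rangle\le T(u_t-u_{t-1})$. This and (1) give

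$$\mathrm{ALG}\ge\sum_t\ell_t(\mathbf x_t)+U,\qquad w_t\langle\nabla r(\bar{\mathbf x}_t),\mathbf x^*\rangle\ge a_t.\tag{8}$$

For $A'\in[M/\sqrt T,M]$, put $m=A'/(2M)$. Since $1/h'(\mu)=\mu+T^{-1/2}$,

$$\|\pi_{A'}\|_{\mathcal H}^2\le D^2\Big(1+\frac1{m^2}\int_0^m(\mu+T^{-1/2})\,d\mu\Big)\le\tfrac72D^2\le C^2.$$

So Lemma 2 applies to every such $\pi_{A'}$, with $\mathcal E=O(\sqrt{T\log T})$. Note also that raising the second argument of $\Psi$ by at most $M/\sqrt T$ lowers its value by at most $M\sqrt T$.

*(a)* Take $A'=\max\{A,M/\sqrt T\}$ and write $\pi_{A'}(\mu_t)=s_t\mathbf x^*$. Lemma 1 and (8) give $\ell_t(s_t\mathbf x^*)\ge(1-e^{-\rho})f_t(\mathbf x^*)+s_ta_t$. By (8) and Lemmas 2 and 3,

$$\mathrm{ALG}\ge(1-e^{-\rho})\sum_tf_t(\mathbf x^*)+\Psi(a,A)+U-M\sqrt T-\mathcal E.$$

Proposition 1 completes the proof of (a).

*(b)* Put $v_f=(1-1/e)f(\mathbf x^*)\le GD$ and $\xi_t=\ell^1_{f_t,\mathbf x_t}-\ell^1_{f,\mathbf x_t}$. Since $\ell^1_{f,\mathbf x_t}$ is affine, Lemma 1 gives $\ell^1_{f,\mathbf x_t}(s\mathbf x^*)\ge sv_f$ for $s\in[0,1]$. Hence

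$$\ell_t(s\mathbf x^*)\ge s(a_t+v_f)+\xi_t(s\mathbf x^*).$$

Superadditivity gives $\Psi(a+v_f\mathbf 1,A+v_f)\ge\Psi(a,A)+\kappa v_fT$. Arguing as in (a) with $A'=\max\{A+v_f,M/\sqrt T\}\le M$, we get on every sample path

$$\mathrm{ALG}\ge\kappa v_fT+(\beta_\rho T-1)v-M\sqrt T-\mathcal E-\sup_{\|\pi\|_{\mathcal H}\le C}\Big|\sum_t\xi_t(\pi(\mu_t))\Big|.$$

By (2), the supremum is at most

$$\Big|\sum_t\xi_t(\mathbf 0)\Big|+C\,\Big\|\sum_tk(\cdot,\mu_t)\nabla\xi_t\Big\|_{\mathcal H}.$$

Both sums are martingales, because $\mathbf x_t$ and $\mu_t$ are determined by earlier rounds and $\ell^1_{f_t,\mathbf x_t}$ is linear in $f_t$. Their increments have norm at most $2GD$ (by the formula for $I$ in A.1) and $2G\sqrt{\bar k}$, respectively. By orthogonality of martingale increments, the expected supremum is at most $2GD\sqrt T+2GC\sqrt{\bar kT}$. ∎

## C PROOF OF THEOREM 3

Let $\varepsilon\in(0,1/4)$ be a small constant, to be chosen last. Set

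$$J=\lceil2/\rho\rceil,\qquad m=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad N=\big\lceil2\varepsilon^{-2}\ln\big((J+1)(Q+T+1)/\varepsilon\big)\big\rceil.$$

**Step 1: a function with a hidden optimum.** For $\mathbf y\in[0,1]^{Nm}$, write $|\mathbf y|=\frac1N\sum_iy_i$. Split the coordinates into $N$ groups of size $m$. Let $S$ contain one uniformly random coordinate from each group, chosen independently, and put $a=\frac1N\sum_{i\in S}y_i\in[0,1]$.

Let $\chi(a)=e^{-a}$ for $a\le\varepsilon$, and $\chi(a)=e^{-\varepsilon}(1+\varepsilon-a)$ for $a>\varepsilon$. On $[0,1]$ this function is positive, decreasing, convex, continuously differentiable, and at most $e^{-a}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{1,(1-\varepsilon-z)^+/\varepsilon\}$. Set

$$\phi_S(\mathbf y)=\psi\big(1-\chi(a)e^{-(|\mathbf y|-a)}\big),\qquad\phi(\mathbf y)=\psi\big(1-e^{-|\mathbf y|}\big).$$

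The inner function of $\phi_S$ has partial derivatives $-\chi'(a)e^{-(|\mathbf y|-a)}/N$ for coordinates in $S$, and $\chi(a)e^{-(|\mathbf y|-a)}/N$ for the others. These lie in $[0,1/N]$ and are nonincreasing in $\mathbf y$. Since $\psi'\in[0,1]$ is nonincreasing, $\phi_S$ is monotone DR-submodular, and the same holds for $\phi$. Both vanish at $\mathbf 0$ and take values in $[0,1]$. Moreover,

$$\phi_S(\mathbf 1_S)\ge1-2\varepsilon,\qquad|\mathbf 1_S|=1,\qquad\phi(\mathbf y)\le1-e^{-|\mathbf y|}.$$

The two functions have the same value and gradient at $\mathbf y$ if $a\le\varepsilon$. They also do if $|\mathbf y|\ge\ln(1/\varepsilon)$, because both inner functions are then at least $1-\varepsilon$, where $\psi$ is constant. If $|\mathbf y|<\ln(1/\varepsilon)$, then $\mathbb Ea=|\mathbf y|/m\le\varepsilon/2$. By Hoeffding's inequality, at any fixed $\mathbf y$ the values or gradients differ with probability at most $e^{-N\varepsilon^2/2}$.

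**Step 2: the instances.** An action consists of $J+1$ blocks $\mathbf x^0,\dots,\mathbf x^J\in[0,1]^{Nm}$, and $\mathcal P$ requires $|\mathbf x^j|\le1$ for each $j$. The regularizer is $\varepsilon^J|\mathbf x^0|$ in cases (i) and (ii), and $\varepsilon^J\phi_S(\mathbf x^0)$ in case (iii).

In case (i), let $s=0$. In the other cases, let $s=\max\{\rho,1/2\}$, so that $s^2+1-s=\kappa$. Phase $0$ consists of the first $T_0=\lfloor sT\rfloor$ rounds. The remaining rounds are split into phases $1,\dots,J$ of nearly equal lengths $T_j=(1-s)T/J+O(1)$. For large $T$, each $T_j$ with $j\ge1$ is at most $\rho T$. The inputs are as follows.

- In phase $0$, $\ f_t=0$ and $c_t(\mathbf x)=(\rho/s)|\mathbf x^0|$.
- In phase $j\ge1$, $\ f_t(\mathbf x)=\varepsilon^{J-j}\phi_S(\mathbf x^j)$ and $c_t(\mathbf x)=|\mathbf x^j|$.

Instance $I_j$ follows this schedule through phase $j$ and has $f_t=c_t=0$ afterwards. In $I_j$, the action with $\mathbf x^j=\mathbf 1_S$ and all other blocks zero is feasible. After dividing all coordinates by $\sqrt N$, which changes nothing else, Assumption 1 holds with $G=\sqrt m$ and $D=\sqrt{J+1}$. The dimension is $(J+1)Nm=O(\log(Q+T))$.

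Let $I_j'$ be $I_j$ with $\phi$ in place of $\phi_S$. The run on $I_j'$ is independent of $S$. By Step 1 and a union bound, with probability at least $1-\varepsilon$ the two functions agree in value and gradient at every block of every query, every action and the average action of that run. On this event the run on $I_j$ with the same random bits is identical and has the same objective. The objective on $I_j$ is at most $2\varepsilon^{J-j}T$, so

$$\mathbb E\,\mathrm{ALG}(I_j)\le\mathbb E\,\mathrm{ALG}(I_j')+2\varepsilon\cdot\varepsilon^{J-j}T.\tag{9}$$

Let $Z_j$ be the expected spending in phase $j$ on $I_J'$. It equals the expected spending in that phase on $I_j'$, and $\sum_{j=0}^JZ_j\le\rho T$.

Put $\Delta=\beta-\kappa$ in case (ii) and $\Delta=\beta-(1-e^{-\kappa})$ in case (iii). In these two cases let $\zeta=\rho\min\{\Delta,1\}/2$. In case (i), let $\zeta=0$.

**Step 3: the algorithm spends little in phase 0.** Suppose we are in case (ii) or (iii) and $Z_0\le(\rho s+\zeta)T$. On $I_0'$,

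$$\mathbb E\,|\bar{\mathbf x}_T^0|\le\frac{(s/\rho)Z_0+T-T_0}T\le\kappa+\frac\Delta2+\frac1T.$$

It follows, using Jensen's inequality in case (iii), that $\mathbb E\,\mathrm{ALG}(I_0')\le\varepsilon^JT(\beta-\Delta/2+1/T)$. On $I_0$ all rewards vanish, and $r(\mathbf x^*)\ge\varepsilon^J(1-2\varepsilon)$. By (9), the expected regret on $I_0$ is at least

$$\varepsilon^JT\big(\Delta/2-(2\beta+2)\varepsilon-1/T\big).\tag{10}$$

**Step 4: the remaining case.** Now either we are in case (i), or $Z_0>(\rho s+\zeta)T$. In both situations $s<1$ and $\sum_{j\ge1}Z_j\le(\rho-\zeta)(T-T_0)$. So some phase $j\ge1$ has $Z_j\le(\rho-\zeta)T_j$.

On $I_j'$, Jensen's inequality bounds the expected reward of phase $j$ by $\varepsilon^{J-j}T_j(1-e^{-(\rho-\zeta)})$. The earlier phases and the regularizer together contribute at most $2\varepsilon\cdot\varepsilon^{J-j}T$.

On $I_j$, the best fixed action has objective at least $\varepsilon^{J-j}(1-2\varepsilon)T_j$, and its regularizer term lies in $[0,\varepsilon^JT]$. Hence

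$$\sum_tf_t(\mathbf x^*)\ge\varepsilon^{J-j}\big((1-2\varepsilon)T_j-\varepsilon T\big).$$

Let $\Delta'=\alpha-(1-e^{-(\rho-\zeta)})$, which is positive in all three cases. By (9), the expected regret on $I_j$ is at least

$$\varepsilon^{J-j}\big(\Delta'T_j-(3\alpha+4)\varepsilon T\big).\tag{11}$$

**Step 5: choice of constants.** The quantities $\Delta$, $\Delta'$, $s$ and $J$ do not depend on $\varepsilon$. We may therefore fix $\varepsilon$ so small that whichever of (10) and (11) applies is at least $\gamma T$ for all large $T$, with $\gamma>0$ depending only on $\rho,\alpha,\beta$. These bounds are averages over $S$, so some fixed $S$ attains them. ∎
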